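# A short proof of the observer theorems for differential-algebraic systems with Lipschitz or monotone nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the observer design of Berger and Lanza for differential-algebraic systems whose nonlinearity has a Lipschitz part and a generalized monotone part. Their three theorems on state estimators and asymptotic observers are derived from one elementary Lyapunov argument. It uses only the hypotheses common to all three: an equation for the gains, a strict matrix inequality on the associated Wong limit, and a symmetric Lyapunov matrix which is positive semidefinite there. Under these hypotheses the design always gives an asymptotic observer. The additional index, small-gain and implicit function conditions are not needed. An example and a comparison with earlier proofs are included.

**Keywords.** Differential-algebraic system · Observer · Wong sequence · Matrix inequality · Lyapunov function

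## 1 Introduction

Models of electrical circuits and constrained mechanical systems couple differential equations with algebraic relations. Such models are called *differential-algebraic equations* (DAEs), see e.g. [8]. Usually only their inputs and outputs can be measured, and the state has to be recovered by a second system driven by these signals.

For square DAEs with Lipschitz nonlinearities, Lu and Ho [9] obtained such an observer from a linear matrix inequality (LMI). Rectangular systems with monotone nonlinearities were treated by Gupta et al. [6]. A design with auxiliary variables, the *innovations*, comes from behavioral systems theory [12]. It was applied to linear DAEs in [4] and to DAEs with Lipschitz nonlinearities in [2].

Berger and Lanza [3] extended this design to rectangular systems containing both types of nonlinearity. They prove three theorems, each based on the same strict matrix inequality on a Wong limit.

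- If the Lyapunov matrix is positive definite on the relevant subspace, the design gives a state estimator [3, Thm. 4.1].
- Semidefiniteness suffices if the error pencil is regular of index at most one and several invertibility and small-gain conditions hold [3, Thm. 4.3].
- Further assumptions, which allow the use of a global implicit function theorem and the Picard–Lindelöf theorem, give an asymptotic observer [3, Thm. 5.1].

Our purpose is to prove all three theorems at once, by deriving the strongest conclusion from the hypotheses they share. The error evolves in a closed cone determined by the nonlinearities. At each nonzero point of this cone the matrix inequality provides a direction within the Wong limit in which the Lyapunov function strictly decreases. A nonnegative function cannot decrease from the value zero, so the Lyapunov function is positive definite on the cone. The usual argument for ordinary differential equations then applies, both forward and backward in time.

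Section 2 contains the definitions and two facts about the Wong limit, and Section 3 describes the observer design. The theorem is proved in Section 4 and illustrated in Section 5. Sections 6 and 7 discuss earlier proofs and computational aspects. No result from the cited literature is used in the proof.

### 1.1 Nomenclature

| Symbol | Meaning |
|---|---|
| $\Vert x\Vert$ | Euclidean norm of $x$ |
| $\operatorname{im}M$, $\ker M$ | image and kernel of a matrix $M$ |
| $M^{-1}(\mathcal V)$ | preimage of a subspace $\mathcal V$ under $M$ |
| $M<_{\mathcal V}0$ | $x^\top Mx<0$ for all $x\in\mathcal V\setminus\{0\}$ |
| $M\ge_{\mathcal V}0$ | $x^\top Mx\ge0$ for all $x\in\mathcal V$ |
| $(a,b)$ | the column vector obtained by stacking $a$ and $b$ |

## 2 Preliminaries

We use the observer concepts of [2, 3]. Consider a plant

$$
\tfrac{d}{dt}Ex=f(x,u,y),\qquad y=g(x,u), \tag{1}
$$

and a second system, driven by $u$ and $y$, whose output $z$ is meant to approximate $x$:

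$$
\tfrac{d}{dt}E_ox_o=f_o(x_o,u,y),\qquad z=g_o(x_o,u,y). \tag{2}
$$

A *solution* of either system is a continuous trajectory on an open interval $I$ which has a continuously differentiable state and satisfies the equations on $I$. A *solution pair* on $I$ consists of a solution of (1) and a solution of (2) on $I$ with the same $u$ and $y$.

**Definition 2.1.** System (2) is an *acceptor* for (1) if every solution of (1) belongs to a solution pair on the same interval. An acceptor is

a) an *observer* if $z=x$ on $I$ for every solution pair on $I$ with $Ez(t_0)=Ex(t_0)$ for some $t_0\in I$;

b) a *state estimator* if $z(t)-x(t)\to0$ as $t\to\infty$ for every solution pair whose interval is unbounded above;

c) an *asymptotic observer* if it has both properties.

Note that a) also concerns the times before $t_0$. The following sequence goes back to Wong [13], see also [5].

**Definition 2.2.** For $\mathbf E,\mathbf A\in\mathbb R^{M\times N}$ let

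$$
\mathcal V^0=\mathbb R^N,\qquad \mathcal V^{i+1}=\mathbf A^{-1}(\mathbf E\mathcal V^i),\qquad \mathcal V^*=\bigcap_{i\ge0}\mathcal V^i .
$$

We call $\mathcal V^*$ the *Wong limit* of the pencil $s\mathbf E-\mathbf A$.

We need two standard properties of this space.

**Lemma 2.3.**

(i) $\mathbf A\mathcal V^*\subseteq\mathbf E\mathcal V^*$.

(ii) Let $I$ be an open interval and $w:I\to\mathbb R^N$. If $\mathbf Ew$ is differentiable with $\frac{d}{dt}\mathbf Ew=\mathbf Aw$, then $w(t)\in\mathcal V^*$ for all $t\in I$.

*Proof.* (i) We have $\mathcal V^1\subseteq\mathcal V^0$, and the recursion preserves inclusions. Hence the subspaces decrease and are eventually constant, so $\mathcal V^*=\mathbf A^{-1}(\mathbf E\mathcal V^*)$.

(ii) If $w$ takes values in $\mathcal V^i$, then $\mathbf Ew$ and its derivative $\mathbf Aw$ take values in the subspace $\mathbf E\mathcal V^i$. Thus $w$ takes values in $\mathcal V^{i+1}$, and the claim follows by induction. ∎

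## 3 System, observer candidate and error dynamics

The plants studied in [3] have the form

$$
\begin{aligned}
\tfrac{d}{dt}Ex&=Ax+B_Lf_L(x,u,y)+B_Mf_M(Jx,u,y),\\
y&=Cx+h(u),
\end{aligned}\tag{3}
$$

with $E,A\in\mathbb R^{l\times n}$, $B_L\in\mathbb R^{l\times q_L}$, $B_M\in\mathbb R^{l\times q_M}$, $J\in\mathbb R^{q_M\times n}$ and $C\in\mathbb R^{p\times n}$. The variables $x,u,y$ range over open sets $\mathcal X\subseteq\mathbb R^n$, $\mathcal U\subseteq\mathbb R^m$, $\mathcal Y\subseteq\mathbb R^p$, and $h$ is continuous.

We assume that there are $F\in\mathbb R^{j\times n}$, $\Theta\in\mathbb R^{q_M\times q_M}$ and $\mu\in\mathbb R$ such that

$$
\|f_L(z,u,y)-f_L(x,u,y)\|\le\|F(z-x)\|, \tag{4}
$$

$$
(b-a)^\top\Theta\big(f_M(b,u,y)-f_M(a,u,y)\big)\ge\tfrac{\mu}{2}\|b-a\|^2 \tag{5}
$$

for all $x,z\in\mathcal X$, $a,b\in J\mathcal X$, $u\in\mathcal U$ and $y\in\mathcal Y$. No sign condition is placed on $\Theta$ or $\mu$, and either nonlinearity may be absent.

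Given $k\in\mathbb N_0$ and gains $L_1\in\mathbb R^{l\times k}$, $L_2\in\mathbb R^{p\times k}$, the observer candidate is

$$
\begin{aligned}
\tfrac{d}{dt}Ez&=Az+B_Lf_L(z,u,y)+B_Mf_M(Jz,u,y)+L_1d,\\
0&=Cz-y+h(u)+L_2d .
\end{aligned}\tag{6}
$$

Its state is $(z,d)\in\mathcal X\times\mathbb R^k$, where $d$ is the vector of innovations, and its output is $z$.

For a solution pair of (3) and (6) put

$$
e=z-x,\quad \phi_L=f_L(z,u,y)-f_L(x,u,y),\quad \phi_M=f_M(Jz,u,y)-f_M(Jx,u,y),
$$

and let $\eta=(e,d)$, $\phi=(\phi_L,\phi_M)$ and $w=(\eta,\phi)$. We use the same letters for the components of an arbitrary vector $w\in\mathbb R^{n+k+q_L+q_M}$. Define

$$
\mathcal E=\begin{bmatrix}E&0\\0&0\end{bmatrix},\quad
\mathcal A=\begin{bmatrix}A&L_1\\C&L_2\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B_L&B_M\\0&0\end{bmatrix},\quad
\mathbf E=[\mathcal E,0],\quad \mathbf A=[\mathcal A,\mathcal B].
$$

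Subtracting (3) from (6) gives the error dynamics

$$
\tfrac{d}{dt}\mathbf Ew=\mathcal E\dot\eta=\mathbf Aw. \tag{7}
$$

From now on $\mathcal V^*$ is the Wong limit of this pencil $s\mathbf E-\mathbf A$, and $\overline{\mathcal V}^*=[I_{n+k},0]\,\mathcal V^*$. For $\delta>0$ we combine (4) and (5) in the quadratic form

$$
\sigma(w)=\delta\big(\|Fe\|^2-\|\phi_L\|^2\big)+\big(2(Je)^\top\Theta\phi_M-\mu\|Je\|^2\big),
$$

and we introduce the closed cone

$$
\mathcal S=\{\,w\in\mathcal V^*\mid\sigma(w)\ge0\,\}.
$$

**Lemma 3.1.** System (6) is an acceptor for (3). Under (4) and (5), every solution pair on $I$ satisfies $w(t)\in\mathcal S$ for all $t\in I$.

*Proof.* If $(x,u,y)$ solves (3), then $(z,d)=(x,0)$ solves (6). For any solution pair, (7) and Lemma 2.3 (ii) give $w(t)\in\mathcal V^*$. The two summands of $\sigma(w(t))$ are nonnegative by (4) and (5), respectively. ∎

## 4 Sufficient conditions for asymptotic observers

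To state the matrix inequality in the form used in [3], let

$$
\hat A=\begin{bmatrix}A&0\\C&0\end{bmatrix},\quad
\hat L=\begin{bmatrix}0&L_1\\0&L_2\end{bmatrix},\quad
H=\begin{bmatrix}0_{n\times n}&0\\0&I_k\end{bmatrix},\quad
\mathcal F=[F,0],
$$

$$
\mathcal J=\begin{bmatrix}J^\top J&0\\0&0\end{bmatrix},\quad
\hat\Theta=\begin{bmatrix}0&J^\top\Theta\\0&0\end{bmatrix},\quad
\Lambda=\begin{bmatrix}I_{q_L}&0\\0&0\end{bmatrix}.
$$

The blocks are sized so that $\mathcal A=\hat A+\hat L$ and

$$
\sigma(w)=\eta^\top(\delta\mathcal F^\top\mathcal F-\mu\mathcal J)\eta+2\eta^\top\hat\Theta\phi-\delta\,\phi^\top\Lambda\phi .
$$

**Theorem 4.1.** Let the system (3) satisfy (4) and (5), and let $k\in\mathbb N_0$. Suppose that $\delta>0$, $\mathcal P\in\mathbb R^{(l+p)\times(n+k)}$, $\mathcal K\in\mathbb R^{(n+k)\times(n+k)}$ and the gains $L_1,L_2$ satisfy

$$
\mathcal P^\top\hat L=\mathcal KH, \tag{8}
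$$

$$
\mathcal Q:=\begin{bmatrix}
\hat A^\top\mathcal P+\mathcal P^\top\hat A+H^\top\mathcal K^\top+\mathcal KH+\delta\mathcal F^\top\mathcal F-\mu\mathcal J&\ \mathcal P^\top\mathcal B+\hat\Theta\\
\mathcal B^\top\mathcal P+\hat\Theta^\top&-\delta\Lambda
\end{bmatrix}<_{\mathcal V^*}0, \tag{9}
$$

$$
\mathcal E^\top\mathcal P=\mathcal P^\top\mathcal E\ge_{\overline{\mathcal V}^*}0, \tag{10}
$$

where $\mathcal V^*$ is formed with these gains. Then (6) is an asymptotic observer for (3). More precisely, there is $\gamma\ge1$ such that every solution pair on an interval $I$ satisfies, for all $t,t_0\in I$,

$$
\|w(t)\|^2\le\gamma^2\,\|Ee(t_0)\|^2\cdot
\begin{cases}
\exp\big(-(t-t_0)/\gamma\big),&t\ge t_0,\\
\exp\big(\gamma(t_0-t)\big),&t\le t_0.
\end{cases}\tag{11}
$$

For given $\mathcal P$ and $\mathcal K$, equation (8) has a solution $L_1,L_2$ exactly when $\operatorname{im}\mathcal KH\subseteq\operatorname{im}\mathcal P^\top$.

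*Proof.* The last assertion follows by solving (8) column by column, since the first $n$ columns of $\mathcal KH$ vanish. For the others, consider the quadratic forms

$$
V(w)=\eta^\top\mathcal P^\top\mathcal E\eta,\qquad D(w)=-2\,\eta^\top\mathcal P^\top\mathbf Aw .
$$

By (8) we have $\mathcal P^\top\hat A+\mathcal KH=\mathcal P^\top\mathcal A$, and therefore

$$
w^\top\mathcal Qw=2\,\eta^\top\mathcal P^\top(\mathcal A\eta+\mathcal B\phi)+\sigma(w)=\sigma(w)-D(w). \tag{12}
$$

*Step 1: Positivity on the cone.* Let $w\in\mathcal S\setminus\{0\}$. Then $D(w)>\sigma(w)\ge0$ by (9) and (12). By Lemma 2.3 (i) there is $w'=(\eta',\phi')\in\mathcal V^*$ with $\mathcal E\eta'=\mathbf Aw$. For every $\tau\in\mathbb R$, condition (10) gives

$$
0\le V(w+\tau w')=V(w)-\tau D(w)+\tau^2V(w'). \tag{13}
$$

Taking $\tau>0$ small shows that $V(w)>0$. In particular $\mathcal E\eta\ne0$, that is, $Ee\ne0$.

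The four quadratic forms

$$
\|w\|^2,\qquad\|Ee\|^2,\qquad V(w),\qquad D(w)
$$

are thus positive on the compact set $\{w\in\mathcal S\mid\|w\|=1\}$. By homogeneity there is $\gamma\ge1$ such that, on $\mathcal S$, each of them is at most $\gamma$ times any other. If $\mathcal S=\{0\}$, this holds with $\gamma=1$.

*Step 2: Estimates along solutions.* Take a solution pair on $I$ and put $v(t)=V(w(t))$. By (7) and the symmetry in (10),

$$
\dot v=2\,\eta^\top\mathcal P^\top\mathcal E\dot\eta=-D(w).
$$

Since $w(t)\in\mathcal S$ by Lemma 3.1, Step 1 yields

$$
-\gamma v\le\dot v\le-v/\gamma .
$$

Hence $\exp(t/\gamma)\,v(t)$ is nonincreasing and $\exp(\gamma t)\,v(t)$ is nondecreasing. Together with $\|w(t)\|^2\le\gamma v(t)$ and $v(t_0)\le\gamma\|Ee(t_0)\|^2$, this proves (11).

If $I$ is unbounded above, (11) gives $e(t)\to0$ as $t\to\infty$. If $Ee(t_0)=0$, it gives $e=0$ on all of $I$. As (6) is an acceptor by Lemma 3.1, it is an asymptotic observer. ∎

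**Remark 4.2.**

1. *Theorem 4.1 contains Theorems 4.1, 4.3 and 5.1 of [3].* The first of these assumes (8), (9) and the strict version of (10). The other two assume (9) and (10) with invertible $\mathcal P$ and take $\hat L=\mathcal P^{-\top}\mathcal KH$, which is (8). Their conclusion, that (6) is a state estimator or an asymptotic observer, follows in each case. In particular, the state estimators furnished by the first two theorems are already asymptotic observers.

2. The space $\mathcal V^*$ depends on the gains, as noted in [3, Rem. 4.2]. If (8) has several solutions, then (9) and (10) must refer to the one used in (6). For instance, take $\dot x=x$, $y=x$ and $\mathcal P=\mathcal K=0$. The gains $L_1=1$, $L_2=0$ give $\mathcal V^*=\{0\}$ and satisfy all hypotheses. The gains $L_1=0$, $L_2=1$ also solve (8), but lead to $\dot e=e$.

3. The proof uses only that $\sigma$ is a quadratic form which is nonnegative along the error. It therefore applies to other incremental quadratic constraints, cf. [1], if $\mathcal Q$ is defined by (12).

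4. Like the theorems of [3], Theorem 4.1 concerns solutions on their interval of existence. It does not assert that (6) is solvable for arbitrary initial values or that solutions extend to all times.

## 5 Example

In the following example the cone of Step 1 can be seen explicitly.

**Example 5.1.** Consider

$$
\dot x_1=x_1+x_2+\sin(x_1-x_2),\qquad 0=x_1-x_2-\sqrt[3]{x_2},\qquad y=x_1 .
$$

This is (3) with $E=\operatorname{diag}(1,0)$, $f_L(x)=\sin(x_1-x_2)$, $f_M(a)=\sqrt[3]{a}$ and $J=[0,1]$. Conditions (4) and (5) hold with $F=[1,-1]$, $\Theta=1$ and $\mu=0$.

Choose $k=1$, $L_1=[3,0]^\top$ and $L_2=1$. Then

$$
\mathbf Ew=(e_1,0,0),\qquad \mathbf Aw=(e_1+e_2+3d+\phi_L,\ \ e_1-e_2-\phi_M,\ \ e_1+d).
$$

Thus $\mathcal V^1=\{w\mid d=-e_1,\ \phi_M=e_1-e_2\}$. Since $\mathbf E\mathcal V^1=\operatorname{im}\mathbf E$, we have $\mathcal V^*=\mathcal V^1$, with coordinates $e_1,e_2,\phi_L$.

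Let $\delta=1$, $\mathcal P=\operatorname{diag}(1,0,0)$ and $\mathcal K=\mathcal P^\top\hat L$. On $\mathcal V^*$ we obtain

$$
V(w)=e_1^2,\qquad \sigma(w)=e_1^2-e_2^2-\phi_L^2,\qquad
w^\top\mathcal Qw=-e_1^2-(e_1-e_2)^2-(e_1-\phi_L)^2 .
$$

Hence (8)–(10) hold and (6) is an asymptotic observer. The form $V$ vanishes on the plane $e_1=0$, but this plane meets the circular cone $\mathcal S=\{e_2^2+\phi_L^2\le e_1^2\}$ only at the origin.

With these system data, none of the three theorems of [3] applies for any choice of $k$ and the gains. The vector with $e=(0,1)$, $d=0$ and $\phi_L=\phi_M=-1$ always lies in $\ker\mathbf A\subseteq\mathcal V^*$. It has $\eta\ne0$ and $\mathcal E\eta=0$, so the strict version of (10) fails. The other two theorems require $\|Fx\|\le\alpha\|Jx\|$ for some $\alpha>0$ and all $x$, which fails at $x=(1,0)$.

## 6 Comparison with the literature

The system class, the candidate (6), the inequality (9) and the Lyapunov function $V$ are taken from [3], which builds on [2, 9]. The computation behind (12) and the restriction of the error to the Wong limit also come from there. When (10) is strict, the forward estimate in Step 2 is essentially the proof of [3, Thm. 4.1].

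The simplification lies in the semidefinite case and in the observer property. The proof of [3, Thm. 4.3] transforms $s\mathcal E-\mathcal A$ to quasi-Weierstraß form and compares two Wong limits to show that a block of $\mathcal P$ is positive definite. This gives decay of the differential variables. The algebraic variables are then split into a Lipschitz and a monotone part, which are estimated by a Schur complement and a small-gain argument. The proof of [3, Thm. 5.1] continues by solving the constraints with a global implicit function theorem from [7] and applying the Picard–Lindelöf theorem to the reduced equation.

Here all of this is replaced by (13), compactness and a scalar differential inequality. As a result, the following assumptions of those two theorems can be dropped:

- $k=l+p-n$ and invertibility of $\mathcal P$;
- regularity and index at most one of $s\mathcal E-\mathcal A$;
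- conditions c)–e) of [3, Thm. 4.3], including the relation $\|Fx\|\le\alpha\|Jx\|$, whose relaxation is left open in [3, Rem. 4.4];
- all additional assumptions of [3, Thm. 5.1], which concern the domains, the constraint map and local Lipschitz continuity of $f_M$.

That a strict Lyapunov inequality can control the algebraic variables is a familiar idea. For square linear systems, the conditions $E^\top P=P^\top E\ge0$ and $A^\top P+P^\top A<0$ on the whole space imply regularity, index at most one and stability [10]. Nonlinear relatives include the LMI criterion for Lur'e descriptor systems in [15] and the Lyapunov theorem of [14], which yields stability and index one together. Step 1 is a version of this idea for a cone in the Wong limit of an arbitrary pencil, and it needs no separation into differential and algebraic variables.

More recently, Sharma and Tomar [11] have treated rectangular systems with incremental quadratic constraints. They construct an explicit functional filter under a rank condition, which is a different design from (6).

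## 7 Computational aspects

For fixed gains the space $\mathcal V^*$ is known, and one may take $\mathcal K=\mathcal P^\top\hat L$. As observed in [3, Sec. 8], condition (9) then becomes an LMI after a basis of $\mathcal V^*$ is chosen. Condition (10) adds a linear equation and a semidefinite constraint. By Theorem 4.1, feasibility of this single semidefinite problem in $(\mathcal P,\delta)$ certifies that (6) is an asymptotic observer for any plant (3) satisfying (4) and (5). The search for the gains themselves, on which $\mathcal V^*$ depends, is not addressed here.
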